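# Unimodality Forces Sparsity in Multivariate Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail of a $d$-dimensional random vector is often summarized by the groups of features that can be large while the others are small. This summary is useful when few of the $2^d-1$ groups occur, which is usually postulated. This paper derives it from the shape of the density. If a nonnegative vector has a density with convex level sets and its exponent measure exists, then any two groups are nested or disjoint, so there are at most $2d-1$ of them. For mixtures of $q$ unimodal laws in a domain of attraction, the possible families of groups are determined exactly for each extreme value type. They are the unions of $q$ families of disjoint sets for Gumbel margins, the unions of $q$ hierarchies for Weibull margins, and the families of at most $q$ sets for nonnegative Fréchet margins. With two-sided heavy tails sparsity may fail, and the groups of a unimodal law correspond to the orthants met by a convex set. As an application, hierarchical families are recovered exactly from bivariate ranks, using a number of extremes logarithmic in $d$.

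**Keywords:** Multivariate Extremes, Sparsity, Unimodality, Laminar Families, Support Recovery

## 1. Introduction

### 1.1. Context: why should extremes be sparse?

In multivariate Extreme Value Theory (EVT), the dependence between the large values of $d$ features is described by an exponent measure $\mu$ on the positive orthant. Goix, Sabourin and Clémençon (2017) split this orthant into cones $\mathcal C_\alpha$, one for each nonempty group $\alpha$ of features. Mass on $\mathcal C_\alpha$ means that the features in $\alpha$ can be extreme without the others. Their algorithm, DAMEX, estimates these masses and uses them as a profile of normal behaviour for anomaly detection. It is motivated by the expectation that only a few cones carry mass.

The estimation of these groups has since been studied by Chiapino et al. (2019), Simpson et al. (2020), Fomichov and Ivanovs (2023), Meyer and Wintenberger (2024) and Butsch and Fasen-Hartmann (2026); see also the review by Engelke and Ivanovs (2021). Regular variation alone gives no reason to expect sparsity: every family of groups that covers the features occurs in the asymmetric logistic model of Tawn (1990). Engelke, Ivanovs and Strokorb (2022) bound the number of groups when the limit $\mu$ is assumed to be a graphical model.

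Here we ask whether sparsity follows from a standard assumption on the law of the observations. In anomaly detection, normal regions are level sets of the density, and the simplest assumption is that these sets are convex. The closest earlier work is that of Balkema and Nolde (2010, 2012). They give criteria for asymptotic independence and dependence when all level sets have the same shape, exactly or asymptotically. Nolde and Wadsworth (2022) relate the limiting shape of a sample cloud to several coefficients of tail dependence. To our knowledge, the families of groups compatible with convex level sets have not been investigated.

**Main contributions.** Call a law *unimodal* if it is an affine image of a law whose density has convex level sets (Section 2.4 gives a slightly wider definition). No smoothness, common shape or limiting shape is required. Call a family of sets *laminar* if any two members are nested or disjoint. For a unimodal law in a domain of attraction, the possible families are exactly the following.

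| Margins | Possible families of groups | Largest size |
|---|---|---|
| Gumbel | partitions of $\{1,\dots,d\}$ | $d$ |
| Weibull | laminar covers of $\{1,\dots,d\}$ | $2d-1$ |
| Fréchet, negligible lower tails | the single group $\{1,\dots,d\}$ | $1$ |
| Fréchet, lower tails at most comparable | covers given by the orthants that meet a convex set | $2^d-1$ |

Features of different types are never extreme together. The first three rows extend to mixtures of $q$ unimodal laws by taking unions of $q$ families (Theorem 1), so the number of groups is at most $q(2d-1)$. For a nonnegative unimodal vector, the family is laminar even if the margins are in no domain of attraction (Theorem 2). The last row is Theorem 3.

The proofs rest on one observation. Of any two regions, one can be contracted towards a point of the other while keeping a fixed fraction of its probability. If two overlapping groups were not nested, this would place too many disjoint copies of a tail region in a half-space of known probability.

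### 1.2. Application to support recovery

In general the groups cannot be identified from pairs of features. Within the laminar class they can, and Section 4 gives a rank-based procedure that recovers all of them. Its stochastic error is of order $\sqrt{\log d/k}$, where $k$ is the number of extremes per feature, and its bias involves only bivariate margins.

Section 2 sets up the problem. Section 3 develops the contraction argument and states the main results. Section 4 treats the application, and the remaining proofs are in the Appendix.

## 2. Framework and Problem Statement

### 2.1. Notations

Write $[d]=\{1,\dots,d\}$. The vector $\mathbf X=(X^1,\dots,X^d)$ has law $P$ and continuous margins $F_j$, and $\bar F_j=1-F_j$. Set
$$V^j=1/\bar F_j(X^j),\qquad b_j(t)=\inf\{x:\bar F_j(x)\le 1/t\},\quad t>1.$$
Then $b_j$ is strictly increasing, $\bar F_j(b_j(t))=1/t$, and $\{V^j>t\}=\{X^j>b_j(t)\}$ almost surely.

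A *cover* is a family of nonempty subsets of $[d]$ with union $[d]$. Two sets *cross* if they intersect and neither contains the other. A laminar family of nonempty subsets of $[d]$ has at most $2d-1$ members, and binary trees attain this bound.

### 2.2. Background on Extreme Value Theory

The exponent measure is the vague limit
$$t\,\mathbb P(\mathbf V/t\in\cdot)\longrightarrow\mu\quad\text{on }[0,\infty]^d\setminus\{\mathbf 0\},\qquad t\to\infty. \tag{2.1}$$
It satisfies $\mu(s\,\cdot)=s^{-1}\mu(\cdot)$ and $\mu(v_j>1)=1$.

The margin $F_j$ is in a domain of attraction with index $\gamma_j$ if and only if, for some positive function $a_j$ and all $\lambda>0$,
$$\frac{b_j(\lambda t)-b_j(t)}{a_j(t)}\longrightarrow\frac{\lambda^{\gamma_j}-1}{\gamma_j}, \tag{2.2}$$
the limit being $\log\lambda$ when $\gamma_j=0$ (de Haan and Ferreira, 2006, Theorem 1.1.6). Its *type* is Weibull, Gumbel or Fréchet according as $\gamma_j<0$, $\gamma_j=0$ or $\gamma_j>0$. In the Fréchet case $b_j$ and $\bar F_j$ are regularly varying, with indices $\gamma_j$ and $-1/\gamma_j$.

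Without assuming (2.2), call coordinate $j$ *heavy* if, for some $\lambda>1$,
$$b_j(\lambda t)\ge 2b_j(t)>0\quad\text{for all large }t, \tag{2.3}$$
and *light* otherwise. Condition (2.3) is dominated variation: it holds if and only if $0<\bar F_j(x/2)\le D\bar F_j(x)$ for some $D$ and all large $x$. Under (2.2), heavy means Fréchet.

A heavy coordinate is *balanced* if $F_j(-x)=O(\bar F_j(x))$ as $x\to\infty$, and *one-sided* if $F_j(-x)=o(\bar F_j(x))$. A heavy coordinate that is bounded below is one-sided.

### 2.3. Statement of the problem

For $\emptyset\ne\alpha\subset[d]$, let
$$\mathcal C_\alpha=\{\mathbf v\ge0:\ \|\mathbf v\|_\infty\ge1,\ v_j>0\ (j\in\alpha),\ v_j=0\ (j\notin\alpha)\}.$$
The *pattern* of $\mathbf X$ is $\mathcal A=\{\alpha:\mu(\mathcal C_\alpha)>0\}$, and its members are called *faces*. It is the support of the vector $\mathcal M$ of Goix et al. (2017). Since $\mu(v_j>1)=1$ for every $j$, it is a cover. The problem is to determine which covers occur under the assumptions below.

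### 2.4. Shape assumptions

**Assumption 1.** The margins are continuous and the limit (2.1) exists.

A finite measure on $\mathbb R^d$ is called *unimodal* if it is the image, under an affine map $\mathbb R^m\to\mathbb R^d$, of a measure with a Borel density $f:\mathbb R^m\to[0,\infty)$ such that, for some $\kappa>0$,
$$f\big((1-\eta)\mathbf z+\eta\mathbf z'\big)\ge\kappa\min\{f(\mathbf z),f(\mathbf z')\}\quad\text{for all }\mathbf z,\mathbf z'\text{ and }\eta\in[0,1]. \tag{2.4}$$
The dimension $m$ is arbitrary and $f$ may be unbounded. For $\kappa=1$, (2.4) says that the upper level sets of $f$ are convex. The class contains the log-concave laws and the elliptical laws with decreasing density generator. It is stable under taking marginals and under multiplying $f$ by a function bounded away from $0$ and $\infty$. All our constructions have $\kappa=1$.

**Assumption 2.** $P=Q_1+\dots+Q_q$, where each *component* $Q_p$ is unimodal.

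Both assumptions are in force throughout Section 3.

## 3. The pattern of a unimodal mixture: preliminary results and classification

### 3.1. Preliminaries: contracting one set towards another

Contraction inside a convex set is a standard device of convex geometry. The following form of it is the only consequence of (2.4) that we need.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $Q$ be a component, and let $E,E'$ be Borel sets of positive $Q$-measure. Write $E\to E'$ if there is $\mathbf y\in E'$ such that*
$$Q\big((1-\eta)E+\eta\mathbf y\big)\ge c_0\,Q(E)\quad\text{for all }\eta\in[0,3/4]. \tag{3.1}$$
*Then $E\to E'$ or $E'\to E$.*

*Proof.* Let $Q$ be the image of $\tilde Q=f\,\mathrm d\mathbf z$ under the affine map $T$. Let $h$ and $h'$ be medians of $f$ under the normalized restrictions of $\tilde Q$ to $T^{-1}E$ and $T^{-1}E'$. By symmetry assume $h\le h'$.

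Choose $\mathbf z'\in T^{-1}E'$ with $f(\mathbf z')\ge h'$, and put $\tilde E=T^{-1}E\cap\{f\le h\}$. Then $\tilde Q(\tilde E)\ge Q(E)/2$. By (2.4) and a change of variables,
$$\tilde Q\big((1-\eta)\tilde E+\eta\mathbf z'\big)\ge\kappa(1-\eta)^m\,\tilde Q(\tilde E).$$
The map $T$ sends the set on the left into $(1-\eta)E+\eta T\mathbf z'$. So (3.1) holds with $\mathbf y=T\mathbf z'$, if $c_0$ is the minimum of $\kappa4^{-m}/2$ over the components. ∎

**Lemma 2.** *Suppose $E\to E'$. Suppose that the $j$-th coordinates of the points of $E$ lie in an interval of length $w>0$, and that those of the points of $E'$ are at distance at least $g>0$ from this interval. Let $0<\eta_0\le3/4$, and let $W$ be a Borel set containing $(1-\eta)E+\eta E'$ for all $\eta\in[0,\eta_0]$. Then*
$$P(W)\ge c_0\,\eta_0\,\frac gw\,Q(E).$$

*Proof.* Let $\mathbf y$ be as in (3.1). If the copies of $E$ with parameters $\eta<\eta'$ intersect, there are $\mathbf x,\mathbf x'\in E$ with $(1-\eta)|x_j-y_j|=(1-\eta')|x'_j-y_j|$. Hence
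$$(\eta'-\eta)g\le(\eta'-\eta)|x_j-y_j|=(1-\eta')\big(|x_j'-y_j|-|x_j-y_j|\big)\le w.$$
The interval $[0,\eta_0]$ contains $\lceil\eta_0g/w\rceil$ points at mutual distances greater than $w/g$. The corresponding copies are disjoint subsets of $W$, each of mass at least $c_0Q(E)$. ∎

### 3.2. Comparing two faces at the same level

By homogeneity of $\mu$, there are $\Lambda>1$ and $c_1>0$ such that, for all $\alpha\in\mathcal A$,
$$\mu\big(1<v_j<\Lambda\ (j\in\alpha),\ v_j=0\ (j\notin\alpha)\big)>qc_1.$$
For $0<\epsilon<1$ and $t>1/\epsilon$, consider the following analogue, in the original scale, of the $\epsilon$-thickened rectangles of Goix et al. (2017):
$$E_\alpha(t,\epsilon)=\{\mathbf x:\ b_j(t)<x_j<b_j(\Lambda t)\ (j\in\alpha),\ \ x_j<b_j(\epsilon t)\ (j\notin\alpha)\}.$$
Say that a component $Q$ *carries* $\alpha$ at $(t,\epsilon)$ if $Q(E_\alpha(t,\epsilon))\ge c_1/t$. Applying (2.1) to an open set gives $\liminf_t tP(E_\alpha(t,\epsilon))>qc_1$. Thus, for fixed $\epsilon$ and all large $t$, every face is carried by some component.

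Put $K=2/(c_0c_1)$. Suppose that $Q$ carries $\alpha$ at $(t,\epsilon)$, and let $E=E_\alpha(t,\epsilon)$. Since half-spaces are convex, Lemma 2 with $\eta_0=1/2$ gives
$$E\to E'\ \text{ and }\ E\cup E'\subset\{x_i>b_i(s)\}\quad\Longrightarrow\quad g/w\le Kt/s. \tag{3.2}$$
The ratio $g/w$ will usually have the form
$$G_j(t;\epsilon,\lambda)=\frac{b_j(t)-b_j(\epsilon t)}{b_j(\lambda t)-b_j(t)},\qquad\epsilon<1<\lambda.$$
Under (2.2),
$$\lim_{t\to\infty}G_j(t;\epsilon,\lambda)=\frac{1-\epsilon^{\gamma_j}}{\lambda^{\gamma_j}-1}, \tag{3.3}$$
read as $\log(1/\epsilon)/\log\lambda$ when $\gamma_j=0$. This limit tends to infinity as $\epsilon\to0$ exactly when $\gamma_j\le0$.

**Proposition 1.** *Suppose that one component carries two intersecting faces $\alpha,\beta$ at $(t,\epsilon)$. If $j\in\alpha\setminus\beta$ and $j'\in\beta\setminus\alpha$, then*
$$\min\{G_j(t;\epsilon,\Lambda),\,G_{j'}(t;\epsilon,\Lambda)\}\le K.$$

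*Proof.* Take $i\in\alpha\cap\beta$. Both $E_\alpha(t,\epsilon)$ and $E_\beta(t,\epsilon)$ lie in $\{x_i>b_i(t)\}$. If $E_\alpha(t,\epsilon)\to E_\beta(t,\epsilon)$, apply (3.2) in coordinate $j$. Otherwise the reverse relation holds by Lemma 1, and (3.2) applies in coordinate $j'$. ∎

### 3.3. Comparing two faces at distant levels

For heavy coordinates the ratios $G_j$ need not be large. The narrow set is then the one on which $x_j$ is close to zero.

**Lemma 3.** *Let coordinate $i$ be balanced and let $c>0$. There are $\theta\in(0,1)$ and $C>0$ such that, for all large $t$, every component $Q$, every $j$ and every $r>0$,*
$$Q(x_j>r)\ge C/t\quad\Longrightarrow\quad Q\big(x_i>b_i(t),\ |x_j|\le\theta r\big)<c/t.$$

*Proof.* Choose $D$ such that $P(|x_i|\ge b_i(t)/2)\le D/t$ for large $t$, and take $C>D+D/c_0$. Suppose that the implication fails, and set
$$E=\{x_i>b_i(t),\ |x_j|\le\theta r\},\qquad E'=\{x_i>-b_i(t),\ x_j>r\}.$$
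Then $Q(E)\ge c/t$ and $Q(E')\ge(C-D)/t$. A convex combination of a point of $E$ and a point of $E'$, with weight at least $3/4$ on the former, belongs to $W=\{x_i>b_i(t)/2\}$.

If $E'\to E$, then (3.1) with $\eta=3/4$ gives $D\ge c_0(C-D)$, which is false. So $E\to E'$, and Lemma 2 with $\eta_0=1/4$ gives $D\ge c_0c(1-\theta)/(8\theta)$. This is false when $\theta$ is small enough. ∎

**Proposition 2.** *There is $\lambda_0>\Lambda$ such that the following holds for all $\lambda\ge\lambda_0$, $\epsilon\le\epsilon_0(\lambda)$ and $t\ge t_0(\lambda,\epsilon)$. Suppose that a component $Q$ carries $\beta$ at $(t,\epsilon)$ and $\alpha$ at $(\lambda t,\epsilon)$.*

*(a) If $i\in\alpha$ and $j\in\beta$ are one-sided, then $j\in\alpha$.*

*If all margins satisfy (2.2), then also:*

*(b) If $\alpha=\beta$, all coordinates of $\alpha$ have the same type.*

*(c) If $\alpha\cap\beta\ne\emptyset$ and all coordinates of $\alpha$ are Gumbel, then $\alpha\subset\beta$.*

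*Proof.* Write $E=E_\beta(t,\epsilon)$ and $E^+=E_\alpha(\lambda t,\epsilon)$.

(a) Apply Lemma 3 at level $\lambda t$, with $c=c_1/2$ and $r=b_j(t)$. Its premise holds once $\lambda\ge C/c_1$, because $Q(x_j>r)\ge Q(E)\ge c_1/t$.

Suppose $j\notin\alpha$. Iterating (2.3) shows that, for small $\epsilon$ and large $t$, the points of $E^+$ satisfy $x_j<b_j(\epsilon\lambda t)\le\theta r$. Since $j$ is one-sided, $P(x_j<-\theta r)=o(1/t)$. Therefore $Q(E^+)\le c_1/(2\lambda t)+o(1/t)$, a contradiction for large $t$.

For (b) and (c) we first show that, under (2.2),
$$\gamma_i\ge0\ \text{ for some }i\in\alpha\cap\beta\quad\Longrightarrow\quad E^+\to E. \tag{3.4}$$
When $\gamma_i\ge0$, the limit in (2.2) is a convex and strictly increasing function of $\log\lambda$. Hence $(b_i(t)+b_i(\lambda t))/2>b_i(\lambda^{1/3}t)$ for large $t$. If $E\to E^+$, the copy of $E$ with $\eta=1/2$ lies in $\{x_i>b_i(\lambda^{1/3}t)\}$, so $c_0c_1\le\lambda^{-1/3}$. This fails for large $\lambda$, and Lemma 1 gives (3.4).

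(b) Let $i,j\in\alpha$ have different types, with $\gamma_i>\gamma_j$. Then $\gamma_i\ge0\ge\gamma_j$, and $E^+\to E$. We apply Lemma 2 in coordinate $j$, for which
$$g/w=G:=G_j(\lambda t;\Lambda/\lambda,\Lambda).$$

If $\gamma_i>0$, take $\eta_0=1/2$ and $W=\{x_i>b_i(\lambda t)/2\}$. Then $P(W)\le D/(\lambda t)$, so $G\le KD$. By (3.3), the limit of $G$ in $t$ tends to infinity with $\lambda$, a contradiction.

If $\gamma_i=0$, take $\eta_0=1/\log\lambda$ and $W=\{x_i>b_i(\lambda t/3)\}$. This choice is admissible for large $t$ by (2.2), since $(1-\eta_0)\log\lambda>\log(\lambda/3)$. It gives $G\le2K\log\lambda$. Now $\gamma_j<0$, so the limit of $G$ is of order $\lambda^{|\gamma_j|}$, again a contradiction for large $\lambda$.

(c) Take $i\in\alpha\cap\beta$ and suppose $j\in\alpha\setminus\beta$. We have $E^+\to E$ by (3.4), and both sets lie in $\{x_i>b_i(t)\}$. Applying (3.2) with the interval $[b_j(t),b_j(\Lambda\lambda t)]$ gives $G_j(t;\epsilon,\Lambda\lambda)\le K\lambda$. This contradicts (3.3) for small $\epsilon$ and large $t$. ∎

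### 3.4. Dispensing with marginal convergence

Without (2.2) the ratios $G_j$ may oscillate, whereas Proposition 1 needs two of them to be large at the same level. Say that coordinate $j$ is *$\lambda$-separating* along a sequence $t_n\to\infty$ if
$$\lim_{\epsilon\to0}\ \liminf_{n\to\infty}G_j(t_n;\epsilon,\lambda)=\infty.$$

**Lemma 4.** *(a) A coordinate is light if and only if, for every $\lambda>1$, it is $\lambda$-separating along some sequence.*

*(b) Let $q=1$ and $\lambda>1$, and let $i,j$ belong to a common face. If $i$ is $\lambda\Lambda$-separating along a sequence, then $j$ is $\lambda$-separating along the same sequence.*

The proof is in Appendix A.1.

### 3.5. Main results

**Theorem 1.** *Under Assumptions 1 and 2, suppose that every margin is in a domain of attraction. Then all coordinates of a face have the same type, and $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_q$, where within each $\mathcal A_p$:*

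1. *the Gumbel faces are pairwise disjoint;*
2. *the Weibull faces form a laminar family;*
3. *there is at most one Fréchet face, provided that the Fréchet margins are one-sided.*

*Conversely, fix one of the three types. Every cover that is a union of $q$ families of the corresponding kind is the pattern of a nonnegative vector that satisfies Assumptions 1 and 2 and has all its margins of that type.*

*Proof.* Let $L=q^{|\mathcal A|}$. Choose $\epsilon\le\min_{1\le l\le L}\epsilon_0(\lambda_0^l)$, so small that $\lim_tG_j(t;\epsilon,\Lambda)>K$ whenever $\gamma_j\le0$. Take $t$ large.

At each of the $L+1$ levels $t,\lambda_0t,\dots,\lambda_0^Lt$, assign every face to a component that carries it. There are only $L$ possible assignments, so two levels have the same one. Let $\mathcal A_p$ consist of the faces assigned to $Q_p$ at these two levels.

Proposition 2(b) shows that each face has a single type. Proposition 2(c), applied in both orders, shows that two intersecting Gumbel faces of $\mathcal A_p$ are equal. Proposition 1 shows that two Weibull faces of $\mathcal A_p$ cannot cross. Proposition 2(a), applied in both orders, shows that two one-sided faces of $\mathcal A_p$ are equal. The converse is proved in Appendix A.2. ∎

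In particular, when the Fréchet margins are one-sided, each $\mathcal A_p$ is laminar and
$$|\mathcal A|\le q(2d-1).$$
The next result assumes only the convergence of the standardized vector.

**Theorem 2.** *Let $\mathbf X$ be unimodal and satisfy Assumption 1. Suppose that its heavy coordinates are one-sided, as is the case when $\mathbf X$ is bounded below. Then $\mathcal A$ is laminar, and $|\mathcal A|\le2d-1$. The heavy coordinates, if any, form one face and belong to no other.*

*Proof.* By Lemma 4, a face containing a light coordinate contains only light coordinates. For fixed $\epsilon$, the single component $P$ carries every face at all large levels. So any two heavy faces are equal, by Proposition 2(a).

Suppose that two light faces $\alpha,\beta$ cross, and take $i\in\alpha\cap\beta$, $j\in\alpha\setminus\beta$ and $j'\in\beta\setminus\alpha$. By Lemma 4(a), $i$ is $\Lambda^2$-separating along some sequence. By Lemma 4(b), both $j$ and $j'$ are $\Lambda$-separating along it. This contradicts Proposition 1. ∎

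The condition on lower tails cannot be removed. Let $O_\alpha$ be the open orthant $\{y_j>0\ (j\in\alpha),\ y_j<0\ (j\notin\alpha)\}$.

**Theorem 3.** *A cover $\mathcal A$ is the pattern of a unimodal vector that satisfies Assumption 1 and has balanced Fréchet margins if and only if*
$$\mathcal A=\{\alpha\ne\emptyset:\ S\cap O_\alpha\ne\emptyset\}$$
*for some convex set $S\subset\mathbb R^d$.*

The proof is in Appendix A.3. The Student distribution corresponds to $S=\mathbb R^d$ and has all $2^d-1$ faces. Families of orthants met by a convex set were studied in combinatorics by Lawrence (1983).

**Remark 1 (Counting components).** Theorem 1 gives the least number of unimodal components that can produce a given cover. For Gumbel margins it is the chromatic number of the graph joining intersecting faces. For Weibull margins it is the chromatic number of the graph joining crossing faces. For one-sided Fréchet margins it is $|\mathcal A|$.

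**Remark 2 (Changes of scale).** The pattern depends only on the copula. Hence, if two faces cross, no strictly increasing transformation of the individual features produces a unimodal vector that is bounded below. This applies to Student copulas with $d\ge3$ and to asymmetric logistic models with crossing groups. Also, under the hypotheses of Theorem 2, asymptotic dependence of two features is a transitive relation, because the maximal faces are disjoint.

**Remark 3 (Nested faces in the plane).** On $(0,1)^2$, let $f(u,v)$ be proportional to the function equal to $\max(u,v)^{-1/2}$ on the wedge $1/2\le u/v\le2$ and to $\min(u/v,v/u)^{1/2}$ elsewhere. Each upper level set is the intersection of a square and a wedge, so it is convex. Take $\mathbf X=(1-u,1-v)$. The wedge gives mass of order $s^{3/2}$ to $\{u\le s,\ v\le s\}$. Its complement gives mass of the same order to $\{u\le s\}$ and to $\{v\le s\}$, but only $O(s^2)$ to their intersection. Thus $\{1\}$, $\{2\}$ and $\{1,2\}$ are all faces.

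**Remark 4 (Log-concave laws).** If $\mathbf X$ is log-concave and satisfies Assumption 1, then $\mathcal A$ is a partition, whatever the margins. Indeed, suppose $i\in\alpha\cap\beta$ and $j\in\alpha\setminus\beta$. The law of $X^j$ given $X^i>b_i(t)$ is log-concave, so its standard deviation $\sigma$ times the maximum of its density is at most $1$ (Lovász and Vempala, 2007, Theorem 5.1 and Lemma 5.5). For large $t$, this law gives mass at least $c_1$ both to $(b_j(t),b_j(\Lambda t))$ and to $(-\infty,b_j(\epsilon t))$. Therefore
$$c_1\big(b_j(t)-b_j(\epsilon t)\big)\le\sigma\le\big(b_j(\Lambda t)-b_j(t)\big)/c_1.$$
So $G_j(t;\epsilon,\Lambda)\le c_1^{-2}$. This contradicts Lemma 4(a), since log-concave tails decay at least exponentially and are therefore light.

## 4. Application to Support Recovery

### 4.1. Reading the pattern from pairs of features

Bivariate margins do not determine an arbitrary pattern. For example, put mass $1/2$ on the diagonal of each cone in either of the families
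$$\{1,2\},\{1,3\},\{2,3\}\qquad\text{or}\qquad\{1,2,3\},\{1\},\{2\},\{3\}.$$
The two exponent measures have the same bivariate margins. Theorem 2 rules out the first family.

Suppose that $\mathcal A$ is laminar, and define
$$\pi_{ij}=\mu(v_i>1,\ v_j>0),\qquad\mu_*=\min_{i\in\alpha\in\mathcal A}\mu(\mathcal C_\alpha\cap\{v_i>1\})>0.$$
The faces containing $i$ form a chain $\alpha_1\subsetneq\dots\subsetneq\alpha_r$. With $\alpha_0=\emptyset$,
$$\pi_{ij}=\sum_{l'\ge l}\mu(\mathcal C_{\alpha_{l'}}\cap\{v_i>1\})\ \text{ for }j\in\alpha_l\setminus\alpha_{l-1},\qquad\pi_{ij}=0\ \text{ for }j\notin\alpha_r. \tag{4.1}$$
So these faces are exactly the sets $\{j:\pi_{ij}\ge a\}$, $0<a\le1$. Distinct values among $0,\pi_{i1},\dots,\pi_{id}$ differ by at least $\mu_*$.

### 4.2. Algorithm and guarantee

Given $n$ independent copies of $\mathbf X$, let $I_j(k)$ be the set of indices of the $k$ largest observations of feature $j$.

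> **Algorithm 1.**
>
> **Input:** integers $k\le k'\le n/2$ and a gap size $\zeta>0$.
>
> 1. Compute $\hat\pi_{ij}=|I_i(k)\cap I_j(k')|/k$ for all $i,j$.
> 2. For each $i$, sort the numbers $0,\hat\pi_{i1},\dots,\hat\pi_{id}$.
> 3. Whenever two consecutive numbers differ by more than $\zeta$, record the set of $j$ for which $\hat\pi_{ij}$ lies above the gap.
>
> **Output:** the family $\widehat{\mathcal A}$ of recorded sets.

The ratio $k/k'$ corresponds to the tolerance $\epsilon$ of DAMEX. With $U^j=1/V^j$, put
$$\mathrm{bias}=\max_{i\ne j}\ \max_{y\in\{1/2,\,2\}}\Big|\frac nk\,\mathbb P\Big(U^i\le\frac kn,\ U^j\le\frac{yk'}n\Big)-\pi_{ij}\Big|.$$
By (2.1), this term vanishes if one lets first $k/n\to0$ with $k/k'$ fixed, and then $k/k'\to0$.

**Proposition 3.** *Under Assumption 1, let $\mathcal A$ be laminar. Let $\delta\in(0,1)$, and suppose that $\Delta=\sqrt{3\log(4d^2/\delta)/k}\le1/2$. If*
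$$2\,\mathrm{bias}+4\Delta\le\zeta<\mu_*-2\,\mathrm{bias}-4\Delta,$$
*then $\widehat{\mathcal A}=\mathcal A$ with probability at least $1-\delta$.*

The proof is in Appendix A.4.

**Remark 5 (Comparison).** Theorem 1 of Goix et al. (2017) bounds the error on the masses $\mu(\mathcal C_\alpha)$ for arbitrary patterns. It has a stochastic term of order $d\sqrt{\log(d/\delta)/(\epsilon k)}$ and a $d$-variate bias. Proposition 3 concerns only the pattern. It requires $k$ of order $\mu_*^{-2}\log(d/\delta)$ and a bivariate bias that is small compared with $\mu_*$. Pairwise coefficients have been used before to recover asymptotically independent blocks, for instance by Boulin et al. (2025). Here they identify every face, including the nested ones.

## 5. Conclusion

For mixtures of a few unimodal laws whose margins are in domains of attraction and are light or one-sided, the number of groups of concomitant extremes is at most linear in the dimension. The marginal type determines exactly how these groups may overlap. The second phenomenon anticipated by Goix et al. (2017), that the groups are small, does not follow, since the face $[d]$ is allowed for every type.

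The classification concerns the limit $\mu$, and many thickened rectangles may still receive observations at a finite threshold. Two questions are left open. The Weibull construction uses latent coordinates, and we have not determined which laminar covers occur when the density of $\mathbf X$ itself must have convex level sets. We also do not know whether the bound $q(2d-1)$ holds for $q\ge2$ without marginal convergence.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 4

(a) If $j$ is heavy and $\lambda$ is as in (2.3), then $G_j(t;\epsilon,\lambda)\le1$ for each $\epsilon$ and all large $t$. So $j$ is not $\lambda$-separating along any sequence.

Now let $j$ be light and $\lambda>1$. For $n\ge2$ put
$$B_n=b_j(\lambda^n)-b_j(\lambda)>0,\qquad\rho_n=(B_{n+1}-B_n)/B_n>0.$$
If $\inf\rho_n>0$, then $B_{n+l}\ge3B_n$ for some $l$ and all $n$. This implies (2.3) with $\lambda^{l+1}$ in place of $\lambda$. Hence $\inf\rho_n=0$.

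There are thus infinitely many $n$ with $\rho_n=\min_{l\le n}\rho_l$, and $\rho_n\to0$ along them. For such $n$ and $1\le L\le n-2$,
$$G_j(\lambda^n;\lambda^{-L},\lambda)=\frac{B_n-B_{n-L}}{\rho_nB_n}\ge\frac12\min\{\rho_n^{-1},L\}.$$
This is immediate if $B_{n-L}\le B_n/2$. Otherwise it follows from $B_n-B_{n-L}=\sum_{l=n-L}^{n-1}\rho_lB_l\ge L\rho_nB_n/2$. So $j$ is $\lambda$-separating along these levels $\lambda^n$.

(b) Let $\alpha$ be a face containing $i$ and $j$, and suppose that $j$ is not $\lambda$-separating along $(t_n)$. Since $G_j$ is monotone in $\epsilon$, there is an integer $N\ge1$ such that, for every $\epsilon$, we have $G_j(t_n;\epsilon,\lambda)\le N$ for infinitely many $n$.

Choose an integer $M>KN$. Choose $\epsilon'<1$ with $\liminf_nG_i(t_n;\epsilon',\lambda\Lambda)>K\lambda(N+1)$, and put $\epsilon=\epsilon'\Lambda^{-M}$. There are arbitrarily large $t=t_n$ such that
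$$G_j(t;\epsilon,\lambda)\le N,\qquad G_i(t;\epsilon',\lambda\Lambda)>K\lambda(N+1). \tag{A.1}$$

Let $h=b_j(\lambda t)-b_j(t)$. The $M$ increments $b_j(\Lambda s)-b_j(s)$, for $s=\epsilon\Lambda^lt$ and $0\le l<M$, sum to at most $Nh$. Fix such an $s$ with increment smaller than $h/K$, and set
$$E=E_\alpha(s,1/2),\qquad E^+=E_\alpha(\lambda t,1/2).$$
Since $q=1$ and $t$ is large, $P$ carries $\alpha$ at both levels. In coordinate $j$, the set $E$ has width smaller than $h/K$ and is at distance at least $h$ from $E^+$. Both sets lie in $\{x_j>b_j(s)\}$, so (3.2) excludes $E\to E^+$. Thus $E^+\to E$.

On $E$ we have $x_j>b_j(\epsilon t)\ge b_j(\lambda t)-(N+1)h$. So Lemma 2 applies with $\eta_0=1/(N+1)$ and $W=\{x_j>b_j(t)\}$. We apply it in coordinate $i$. There $E^+$ lies in $[b_i(t),b_i(\lambda\Lambda t)]$, while $E$ lies below $b_i(\epsilon't)$. We obtain
$$\frac1t\ge\frac{c_0}{N+1}\,G_i(t;\epsilon',\lambda\Lambda)\,\frac{c_1}{\lambda t},$$
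which contradicts (A.1). ∎

### A.2. Proof of the converse in Theorem 1

By repeating a family if necessary, we may assume that every $\mathcal A_p$ is nonempty.

**Gumbel and Fréchet margins.** Let the $\xi_j$ be uniform on $[0,1]$. Let the $R_\alpha$ be standard exponential in the Gumbel case and standard Pareto in the Fréchet case, all variables being independent. Let $qQ_p$ be the law of
$$X^j=\xi_j+\sum_{\alpha\in\mathcal A_p:\ j\in\alpha}R_\alpha,\qquad j\in[d].$$
The joint density of the $\xi_j$ and the $R_\alpha$, $\alpha\in\mathcal A_p$, has convex level sets. In the Gumbel case it is log-concave, and in the Fréchet case there is a single $R_\alpha$.

Each sum above has at most one term. Hence, in the two cases respectively,
$$t\,\mathbb P(\exists j:X^j>\log t+x_j)\to\frac1q\sum_p\sum_{\alpha\in\mathcal A_p}\mathbb E\max_{j\in\alpha}e^{\xi_j-x_j},$$
$$t\,\mathbb P(\exists j:X^j>tx_j)\to\frac1q\sum_p\sum_{\alpha\in\mathcal A_p}\max_{j\in\alpha}x_j^{-1}.$$
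After marginal standardization, the term indexed by $\alpha$ corresponds to a nonzero measure concentrated on vectors with support $\alpha$. The pattern is therefore $\bigcup_p\mathcal A_p$.

**Weibull margins.** Fix a nonempty laminar family $\mathcal B$, which need not be a cover, and let $\tau=7d^2$. We construct a finite unimodal measure $\tilde Q$ and nonzero linear forms $u_1,\dots,u_d$, with values in $(0,d)$ almost everywhere, such that for all $\mathbf x\ge0$
$$\lim_{s\to0}s^{-\tau}\,\tilde Q(\exists j:u_j\le sx_j)=\sum_{\alpha\in\mathcal B}A_\alpha\max_{j\in\alpha}x_j^\tau,\qquad0<A_\alpha<\infty. \tag{A.2}$$
This suffices. Take the image of $\tilde Q$ under $(d-u_j)_{j\le d}$ for each $\mathcal B=\mathcal A_p$, add these $q$ measures and normalize. The margins are continuous and have index $-1/\tau$. The exponent measure is concentrated on finitely many rays, whose supports are the members of $\bigcup_p\mathcal A_p$.

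*Step 1: the measure.* Let $\mathcal B^+$ be $\mathcal B$ together with all singletons. For $\beta\in\mathcal B^+$, let $e(\beta)\in[d]$ be the number of members of $\mathcal B^+$ that contain $\beta$. For $\mathbf z\in(0,1)^{\mathcal B^+}$ put
$$u_j=\sum_{\beta\ni j}z_\beta,\qquad\sigma_\alpha=\sum_{\beta\supseteq\alpha}z_\beta.$$
Let $\Pi_n$ be the uniform law on the box $H_n=\prod_\beta(0,n^{-3e(\beta)})$.

For $n\ge1$ and $\alpha\in\mathcal B$, write $e=e(\alpha)$ and
$$r=n^{-3e-2},\qquad\omega=\frac{r^e\,n^{3e(e+1)/2}}{e!},\qquad\phi_{n,\alpha}=\min\Big\{1,\ \min_{j\in\alpha}\frac{u_j}r,\ \min_{j\notin\alpha}\frac{u_j}{nr}\Big\},$$
where the dependence of $r$ and $\omega$ on $(n,\alpha)$ is left implicit. Define
$$\tilde Q=\sum_{n\ge1}\sum_{\alpha\in\mathcal B}\frac{r^\tau}{n\,\omega}\ \phi_{n,\alpha}^{\tau+1}\ \Pi_n. \tag{A.3}$$
This measure is finite, since $1/\omega\le d!\,n^{2d^2}$ and $r\le n^{-5}$.

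*Step 2: unimodality.* We use the classical representation of a power of a concave function as a marginal of a convex body, as in Artstein-Avidan et al. (2004). Enumerate the pairs $(n,\alpha)$ as $l=1,2,\dots$, with $n=n(l)$ nondecreasing.

On the unit cube, each $\phi_l$ is concave and lies between two positive multiples of $\min_ju_j$. So there are constants $\vartheta_l>0$ with $\vartheta_{l+1}\phi_{l+1}\le\vartheta_l\phi_l$. The sets
$$D_l=\{(\mathbf z,\mathbf z')\in H_{n(l)}\times\mathbb R^{\tau+1}:\ 0<z'_i<\vartheta_l\phi_l(\mathbf z)\text{ for all }i\}$$
are convex and decreasing, and their intersection is empty. Any combination of their indicators with positive coefficients is therefore finite everywhere and has convex level sets. Integrating $\mathbf 1_{D_l}$ over $\mathbf z'$ gives a positive multiple of $\phi_l^{\tau+1}\mathbf 1_{H_{n(l)}}$. Hence a suitable combination has marginal $\tilde Q$.

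*Step 3: coordinates outside $\alpha$.* If $j\notin\alpha$, the term $(n,\alpha)$ of (A.3) gives to $\{u_j\le s\}$ a mass at most
$$\frac{r^\tau}{n\omega}\Big(\frac s{nr}\Big)^{\tau+1}\le d!\,s^{\tau+1}n^{-\tau+2d^2+3d}\le d!\,s^{\tau+1}n^{-2}.$$
These contributions sum to $O(s^{\tau+1})$, so they do not affect (A.2).

*Step 4: coordinates inside $\alpha$.* Fix $\alpha$ and $\mathbf x$, and put $\bar x=\max_{j\in\alpha}x_j$ and
$$\psi_n(y)=\omega^{-1}\int\phi_{n,\alpha}^{\tau+1}\,\mathbf 1\{\exists j\in\alpha:u_j\le yrx_j\}\,\mathrm d\Pi_n.$$
The members $\beta\supseteq\alpha$ form a chain, along which $e(\beta)$ takes the values $1,\dots,e$. The formula for the volume of a simplex gives
$$\Pi_n(\sigma_\alpha\le yr)\le\omega y^e,\qquad\text{with equality for }y\le n^2.$$
For $j\in\alpha$ we have $0\le u_j-\sigma_\alpha\le dr/n$ on $H_n$, since the remaining terms of $u_j$ have $e(\beta)\ge e+1$. In particular,
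$$\psi_n(y)\le(y\bar x)^e\min(1,y\bar x)^{\tau+1}. \tag{A.4}$$

For $j\notin\alpha$, let $\beta$ be the largest member of $\mathcal B^+$ that contains $j$ and is disjoint from $\alpha$. By laminarity, every member strictly containing $\beta$ strictly contains $\alpha$. Hence $e(\beta)\le e$. Under $\Pi_n$, the variable $z_\beta\le u_j$ is thus independent of $\sigma_\alpha$, and it is smaller than $nr$ with probability at most $1/n$.

Together these facts give
$$\psi_n(y)\longrightarrow\psi(y\bar x),\qquad\psi(y)=\int_0^y\min(1,v)^{\tau+1}\,e\,v^{e-1}\,\mathrm dv.$$
The convergence is locally uniform, because the $\psi_n$ are monotone and $\psi$ is continuous.

Put $h=s^{1/(3e+2)}$ and $y_n=s/r=(nh)^{3e+2}$. The contribution of $\alpha$ to the left side of (A.2) is, up to the terms of Step 3,
$$\sum_{n\ge1}h\cdot\frac{y_n^{-\tau}\psi_n(y_n)}{nh}.$$
By (A.4), the fraction is at most a constant times $\min\{1,(nh)^{-2}\}$. By dominated convergence, this Riemann sum tends to
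$$\frac1{3e+2}\int_0^\infty y^{-\tau-1}\psi(y\bar x)\,\mathrm dy=A_\alpha\,\bar x^\tau,$$
with $0<A_\alpha<\infty$. This proves (A.2). ∎

### A.3. Proof of Theorem 3

*Necessity.* Let $\nu_t$ be $t$ times the law of $(X^j/b_j(t))_{j\le d}$. Regular variation and balance give $\limsup_t\nu_t(|y_j|>x)\le Dx^{-1/\gamma_j}$ for some $D$ and all $x>0$. So along some sequence $t_n\to\infty$, the measures $\nu_{t_n}$ converge vaguely on $\mathbb R^d\setminus\{\mathbf 0\}$ to a measure $\nu$, with no mass escaping to infinity.

Since $b_j(tv)/b_j(t)\to v^{\gamma_j}$, we have
$$\mu([\mathbf 0,\mathbf v]^c)=\nu(\exists j:y_j>v_j^{\gamma_j}),\qquad\mathbf v>0.$$
Thus, away from the origin, $\mu$ is the image of $\nu$ under $\mathbf y\mapsto(\max(y_j,0)^{1/\gamma_j})_j$.

We claim that $\nu(y_i>x,\ y_j=0)=0$ for all $i\ne j$ and $x>0$. Choose $\sigma>0$ with $\sigma^{\gamma_i}<x$. Given $c>0$, apply Lemma 3 at level $\sigma t_n$ with $r=b_j(\sigma t_n/C)$. With $\theta'=\theta(\sigma/C)^{\gamma_j}/2$, it yields
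$$\nu_{t_n}(y_i>x,\ |y_j|<\theta')<c/\sigma\quad\text{for large }n.$$
This set is open, so its $\nu$-measure is at most $c/\sigma$. Since $c$ is arbitrary, the claim follows.

Consequently $\alpha\in\mathcal A$ if and only if $\nu(O_\alpha)>0$. This holds if and only if $O_\alpha$ meets the closed set $S=\operatorname{supp}\nu\cup\{\mathbf 0\}$.

A point belongs to $S$ if and only if $\liminf_n\nu_{t_n}(B)>0$ for every open ball $B$ centred at it. For balls $B,B'$ of equal radius centred at two points of $S$, Lemma 1 with $\eta=1/2$ gives
$$\nu_{t_n}\big(\tfrac12(B+B')\big)\ge c_0\min\{\nu_{t_n}(B),\nu_{t_n}(B')\}.$$
So $S$ contains the midpoint of any two of its points. Being closed, it is convex.

*Sufficiency.* Choose a point of $S\cap O_\alpha$ for each $\alpha\in\mathcal A$, and let $\Gamma$ be the convex cone generated by these points. For $\alpha\ne\emptyset$, this cone meets $O_\alpha$ exactly when $\alpha\in\mathcal A$. On its linear span, of dimension $m$, give $\mathbf X$ a density proportional to $(1+\|\mathbf x\|_2)^{-m-1}\mathbf 1_\Gamma(\mathbf x)$. The level sets are convex.

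We have $\mathbf X=R\boldsymbol\Theta$ with independent factors, where $\mathbb P(R>r)$ is asymptotic to a constant times $1/r$ and $\boldsymbol\Theta$ is uniform on the unit vectors of $\Gamma$. Almost surely no coordinate of $\boldsymbol\Theta$ vanishes, and every open orthant that meets $\Gamma$ has positive probability. Since $\mathcal A$ is a cover, all margins are Fréchet and balanced. Finally,
$$\mu([\mathbf 0,\mathbf v]^c)=\mathbb E\max_j\frac{\max(\Theta_j,0)}{v_j\,\mathbb E\max(\Theta_j,0)},$$
and the pattern of this measure is $\mathcal A$. ∎

### A.4. Proof of Proposition 3

Let $N_i$ count the observations with $U^i\le k/n$. For $i\ne j$ and $y\in\{1/2,2\}$, let $N_{ij}(y)$ count those that also have $U^j\le yk'/n$. Each of these $d+2d(d-1)$ variables is binomial with mean at most $k$. By Bernstein's inequality, each deviates from its mean by more than $k\Delta$ with probability at most $2e^{-k\Delta^2/3}$.

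By Chernoff's bounds, the $k'$-th smallest value of $U^j$ lies outside $[k'/(2n),2k'/n]$ with probability at most $e^{-k'/6}+e^{-k'/4}\le2e^{-k\Delta^2/3}$. All these exceptional events together have probability at most $4d^2e^{-k\Delta^2/3}=\delta$.

The set $I_i(k)$ and the set counted by $N_i$ are nested. Outside the exceptional events, they therefore differ by at most $k\Delta$ elements, and
$$N_{ij}(1/2)-k\Delta\le k\hat\pi_{ij}\le N_{ij}(2)+k\Delta.$$
Hence $|\hat\pi_{ij}-\pi_{ij}|\le\mathrm{bias}+2\Delta$ for $i\ne j$, while $\hat\pi_{ii}=\pi_{ii}=1$.

In each row, estimates of equal values thus differ by at most $\zeta$. Estimates of distinct values are correctly ordered and differ by more than $\zeta$. By (4.1), the sets recorded in row $i$ are exactly the faces containing $i$. ∎
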